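# A Smoothness Threshold for Collaborative Thompson Sampling via Constrained Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative Bayesian optimization, an agent can use a borrowed design by conditioning its Gaussian process on the claim that the design beats its current best. A rejection test discards implausible claims. We ask whether this test protects Thompson sampling from false claims. For Matérn kernels, the usual regret bound survives, uniformly over search spaces and initial designs, if and only if the smoothness satisfies $\nu<1$. Below this threshold, any number of adversarial designs costs only logarithmic factors. At the threshold, one collaborator can cost a power of the horizon. Above it, including for the Matérn-5/2 and squared exponential kernels, the Bayesian regret can be nearly linear even though the prior is correct. One extra posterior draw restores the guarantee for all these kernels.

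**Keywords:** Collaborative Bayesian optimization; Constrained Gaussian processes; Thompson sampling

## 1. Introduction

Bayesian optimization (BO) searches for the maximizer of a black-box function using few experiments. Laboratories that tune related processes would like to learn from one another without exchanging data. Chen et al. (2025) proposed a simple mechanism for this. A collaborator sends a design, and the recipient conditions its Gaussian process ($\mathcal{GP}$) on the claim that this design beats its current best. The result is a constrained Gaussian process ($\mathcal{CGP}$). Claims that the posterior finds too improbable are rejected.

Accepted claims may still be false. Chen et al. combine the $\mathcal{CGP}$ with the upper confidence bound (UCB), noisy expected improvement, and Thompson sampling (TS). For UCB, they prove that false claims do not change the order of the regret bound. One might expect the same for TS, since collaborators deliver only good news and optimism usually promotes exploration. However, posterior correlations can be negative, so good news about one design can be bad news about another. *Can a collaborator who reports only plausible good news stop Thompson sampling from exploring?*

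**Contributions.** The answer depends on the smoothness of the surrogate.

(a) *Robustness:* For Matérn kernels with $\nu<1$, accepted constraints reduce the expected improvement of a sampled path by at most a polylogarithmic factor. This gives regret bounds for $\mathcal{CGP}$-TS with any number of borrowed designs.

(b) *Sharpness:* For every $\nu\ge1$, the Bayesian bound fails in every dimension, even when each accepted claim has posterior probability $1/2$.

(c) *A fixed instance:* For $\nu>1$, nearly linear regret also occurs on a fixed hypercube with a space-filling initialization, once the rejection test uses polynomially many samples.

(d) *Repair:* Maximizing the larger of a constrained and an unconstrained draw is robust for every smoothness.

## 2. Related Work

Chen et al. (2025) prove an $\tilde O(\gamma_T\sqrt T)$ regret bound for $\mathcal{CGP}$-UCB, with a confidence multiplier that grows with the group size. Chang et al. (2025) obtain a similar guarantee for designs suggested by a language model. Both analyze UCB computed from fantasy models, which Chang et al. explicitly treat as an approximation to the $\mathcal{CGP}$. We study exact draws, as specified in equations (3) and (4) of Chen et al. We know of no earlier regret analysis of this rule, and our lower bounds do not contradict those UCB theorems.

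Ordinary $\mathcal{GP}$-TS has Bayesian regret $\tilde O(\sqrt{T\gamma_T})$ (Russo and Van Roy 2014). Chowdhury and Gopalan (2017) give a frequentist analysis under variance inflation. Takeno and Iwazaki (2026) show that ordinary TS can stall on a rare event. Our lower bounds also use rare events, but the collaborator prolongs the stall enough to change the *expected* regret.

Phan, Abbasi-Yadkori, and Domke (2019) show that general small distortions of the posterior can cause linear regret. The distortions here are far more restricted. Indeed, if all posterior correlations are nonnegative, the constraints can only raise the sampled maximum in distribution (Pitt 1982). Our upper bound needs no such sign condition.

Two further ideas come from outside BO. The first is the screening effect in kriging. Stein (2011) showed how it can fail for differentiable fields because distant observations reveal a derivative, and our counterexamples exploit this mechanism. We prove the form of screening that we need as a tool and claim no priority for it. Its cutoff-and-iterate proof follows a pattern from numerical homogenization (see Schäfer, Sullivan, and Owhadi 2021). The second idea is to absorb weak dependence by a small Cameron–Martin shift, as in sprinkling arguments for Gaussian fields (see Muirhead 2023).

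## 3. Setup and Notation

We follow one agent, who maximizes $f$ over a compact set $\mathcal X\subset[-1,1]^D$. The agent starts with noisy responses at $n_0\ge0$ fixed points of $[-1,1]^D$. It then selects $x_1,\dots,x_T\in\mathcal X$, with regret $R_T=\sum_t(\max_{\mathcal X}f-f(x_t))$.

The Matérn kernel $k$ has $k(0)=1$ and spectral density proportional to $(1+|\omega|^2)^{-s}$, where $s=\nu+D/2$. Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^s(\mathbb R^D)$, with norm $\|\cdot\|_k$. Statements for $\nu>1$ also cover the squared exponential kernel. The constants $C,c>0$ depend only on $k$ and $D$ and may change between lines.

Given $n$ observations and a nugget $\lambda\ge1$, write the posterior as $\mu+\zeta$, where $\zeta$ is centered with standard deviation $\sigma$. The RKHS $H$ of $\zeta$ has norm
$$\|h\|^2=\|h\|_k^2+\lambda^{-1}\sum_x h(x)^2,\tag{1}$$
where the sum runs over the observed designs with multiplicity.

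In each round, set $\kappa=\max_{\mathcal X}\mu$ and $g=\mu+v\zeta$, where $v>0$ is an inflation factor. The agent retains a finite, possibly empty set $E\subset\mathcal X$ of borrowed designs. We require only that
$$\mathbb P(g\in A)\ge p,\qquad A=\{g:\ g(x)>\kappa\text{ for all }x\in E\}.\tag{2}$$
A single shared design is retained exactly when (2) holds. **$\mathcal{CGP}$-TS** draws $g$ conditionally on $A$ and selects $x_t\in\arg\max_{\mathcal X}g$.

Condition (2) idealizes the rule that $S_{\rm quorum}$ of $S_{\rm raw}$ pilot draws must satisfy the constraints. Constraints of probability below $p$ pass that rule with probability at most $pS_{\rm raw}$. Those of probability at least $p$ pass with probability at least $1-T^{-2}$ once $S_{\rm raw}\ge C(S_{\rm quorum}+\log T)/p$.

Let $\gamma_T$ be the maximum of $\frac12\log\det(I+K/\lambda)$ over Gram matrices $K$ of $T$ designs in $\mathcal X$, and put $\beta_T^2=\log((n_0+T+3)/p)$. The guarantee in question is
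$$\mathbb ER_T\le C\beta_T^{\,C}\sqrt{T\gamma_T}.\tag{3}$$

## 4. Methodology

### 4.1. What the Rejection Test Controls

By (2), the constrained draw has density at most $1/p$ relative to the unconstrained one. It therefore cannot be excessively optimistic. TS also needs the draw to be optimistic *enough*. We measure this by the sampled improvement
$$\mathcal I=\big(\max_{\mathcal X}g-\kappa\big)_+,$$
and ask whether $\mathbb E[\mathcal I\mid A]$ can be much smaller than $\mathbb E\mathcal I$.

### 4.2. Illustration

Informally, suppose $f(0)$ is known accurately, the incumbent lies just to the left of $0$, and a challenger lies farther to the right. A collaborator recommends the incumbent. Under a differentiable prior, the agent can raise the incumbent's value only by tilting the sampled path. A tiny gain on the left then produces a large loss on the right. The challenger is ignored, while further experiments at the incumbent reveal almost nothing about the slope.

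Under a rough prior, a local bump explains the good news and leaves the challenger almost unaffected.

### 4.3. Practical Guidance

With a smooth kernel, we recommend drawing an unconstrained path $g^0$ along with the constrained path $g$, and selecting
$$x_t\in\arg\max_{x\in\mathcal X}\max\{g^0(x),g(x)\}.\tag{4}$$
This acquisition function still satisfies every borrowed constraint. Taking the best of several draws is a familiar way to enforce optimism (e.g., Agrawal and Jia 2017).

## 5. Theoretical Analysis

We consider two alternative settings. All proofs are in the Supplementary Materials.

**Assumption 1 (Bayesian).** The objective is drawn from $\mathcal{GP}(0,k)$, the noises are independent standard normals, and $\lambda=v=1$. Borrowed designs are functions of the agent's past and of independent randomness.

This covers collaborators with unrelated objectives, as well as adversaries who see all of the agent's data.

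**Assumption 2 (Frequentist).** We have $\|f\|_k\le B$, the noises are conditionally 1-sub-Gaussian, $n_0=0$, and $v=B+\sqrt{2(\gamma_T+\log T)/\lambda}$. Borrowed designs may also depend on $f$.

We begin with two properties of rough posteriors. Both hold for every dataset.

**Lemma 1 (Nonnegative Bumps).** *Let $\nu<1$. For every $x$, there is $\phi_x\in H$ with $\phi_x\ge0$, $\phi_x(x)=\sigma(x)$, and $\|\phi_x\|\le C$.*

**Lemma 2 (Screening).** *Let $\nu<1$. There is $\alpha=\alpha(\nu,D)\in(0,1)$ such that, for every set $F$ at distance at least $R$ from $x$,*
$$\operatorname{sd}\big(\mathbb E[\zeta(x)\mid\zeta|_F]\big)\le2\big(\sigma(x)^{1/\nu}/R\big)^\alpha\sigma(x).$$

Adding one bump per borrowed design would cost a factor $|E|$. We avoid this by using the conditional mean $\mathbb E[\zeta\mid A]$, which lifts all the constraints at once and has a small norm by (2).

**Theorem 3 (Good News Preserves Improvement).** *Let $\nu<1$ and $\beta^2=\log((n+3)/p)$. For any $n$ observations and any $E$ satisfying (2),*
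$$\mathbb E\mathcal I\le C\beta^{2+4\nu/\alpha}\,\mathbb E[\mathcal I\mid A].$$

**Theorem 4 (Regret Bound for $\mathcal{CGP}$-TS).** *Let $\nu<1$. Under either assumption,*
$$\mathbb ER_T\le C\beta_T^{\,3+4\nu/\alpha}\,v\sqrt{\lambda T\gamma_T}.$$

When $n_0$ and $1/p$ are polynomial in $T$, the Bayesian bound is $\tilde O(T^{(\nu+D)/(2\nu+D)})$. The frequentist bound is $\tilde O(\gamma_T\sqrt T)$ for $\lambda=1$. Choosing $\lambda=T^{D/(2\nu+2D)}$, following Whitehouse, Wu, and Ramdas (2023), gives the sublinear rate $\tilde O(T^{(\nu+2D)/(2\nu+2D)})$. For a given $p$, none of these bounds depends on the number of borrowed designs.

We now show that roughness is necessary.

**Theorem 5 (Failure for $\nu\ge1$).** *Under Assumption 1, let $D\ge1$, $p=1/2$, and $\delta\in(0,1)$. For every large $T$, there are a two-point set $\mathcal X$, an initial design with $n_0\le2T^3$, and a collaborator who always shares the same design, such that*
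$$\mathbb ER_T\ge T^{1-\delta}\quad\text{if }\nu>1,\qquad \mathbb ER_T\ge T^{1/2+1/250}\quad\text{if }\nu=1.$$

That construction uses a large historical dataset and changes with $T$. In the next result, the search space, initialization, and shared sequence are all fixed. Only the rejection threshold depends on $T$.

**Theorem 6 (Failure on a Fixed Hypercube).** *Under Assumption 1, let $D\ge2$, $\nu>1$, and $\delta\in(0,1)$. There are $a>0$ and a constant $C_D$ depending only on $D$ with the following property. Take any sequence of $n_0$-point designs in $[0,1]^D$ whose empirical laws converge to the uniform law. Fix a sufficiently large $n_0$, and scale the design to $\mathcal X=[0,\ell]^D$, where $\ell=a/\sqrt{n_0}$. In round $t$, let one collaborator share*
$$x_t^+=\frac{a}{10\sqrt{n_0+t-1}}\,e_2,$$
*where $e_2$ is the second coordinate vector. Then $\mathbb ER_T\ge T^{1-\delta}$ for all large $T$ and all $p\le T^{-C_D}$.*

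A two-point set has $\gamma_T\le\log(1+T)$. Theorems 4 and 5 therefore give the threshold.

**Corollary 7 (Smoothness Threshold).** *Under Assumption 1, in any dimension, $\mathcal{CGP}$-TS satisfies (3) uniformly over $T$, $p$, search spaces, initial designs, and collaborators if and only if $\nu<1$.*

**Proposition 8 (Repair).** *For every $\nu>0$ and under either assumption, rule (4) satisfies $\mathbb ER_T\le C\beta_Tv\sqrt{\lambda T\gamma_T}$. So does TS without collaborators.*

In particular, the losses in Theorems 5 and 6 are caused by the borrowed constraints.

## 6. Conclusion

The rejection test limits how optimistic a $\mathcal{CGP}$ can become. Whether the $\mathcal{CGP}$ remains optimistic enough for TS depends on the kernel, and for the Matérn family the threshold is $\nu=1$.

Our lower bounds are asymptotic, their constants are not optimized, and we report no numerical experiments. We leave open the case of a smooth kernel with both the instance and $p$ fixed. We also do not analyze the approximation that treats fantasy values as noisy observations.

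## Supplementary Materials

### S.1. Gaussian Tools

Put $d(x)^2=2(1-k(x))$. The spectral density gives $d(x)\le L|x|^\nu$ for $\nu<1$, with some $L\ge1$, and $d(x)\le C|x|^{1/2}$ otherwise. For $h\in H$,
$$|h(x)|\le\sigma(x)\|h\|,\qquad|\sigma(x)-\sigma(y)|\le\operatorname{sd}(\zeta(x)-\zeta(y))\le d(x-y).\tag{5}$$
Taking $h=k(\cdot-x)$ shows that $(n+1)^{-1/2}\le\sigma\le1$.

**(G1)** A bounded centered Gaussian process $Z$ with variances at most one satisfies $\mathbb P(\sup|Z|>\mathbb E\sup|Z|+y)\le e^{-y^2/2}$. If it is indexed by a subset of $[-1,1]^D$ and $\operatorname{sd}(Z(x)-Z(x'))\le Kd(x-x')$ with $K\ge2$, then $\mathbb E\sup|Z|\le C\sqrt{\log K}$. These are the Borell–TIS and Dudley inequalities (Adler and Taylor 2007).

In particular, (G1) applies to $M=\sup_{\mathcal X}|\zeta|/\sigma$ with $K=2\sqrt{n+1}$.

**(G2)** Let $Z$ be a centered Gaussian process with $\mathbb P(Z\in S)\ge e^{-b^2/2}$. Then $\mathbb E[Z\mid Z\in S]$ has norm at most $b$ in the RKHS of $Z$. For every $h$ in that space,
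$$\mathbb P(Z-h\in S)\ge\mathbb P(Z\in S)\,e^{-b\|h\|-\|h\|^2/2}.$$

To see this, let $N$ be standard normal. Jensen's inequality gives $e^{b\mathbb E[N\mid Z\in S]}\le e^{b^2}$, so $\mathbb E[N\mid Z\in S]\le b$. Applying this to normalized linear functionals of $Z$ proves the first claim. The Cameron–Martin formula and another use of Jensen's inequality prove the second.

### S.2. Proof of Lemma 1

Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals one on the unit ball and is supported in the open ball of radius two. A Fourier change of variables gives
$$\|r^\nu u(\cdot/r)\|_k\le\|u\|_k\qquad(0<r\le1).\tag{6}$$
If $m\ge1$ observations lie within distance $r$ of $x$, predicting by their average shows that
$$\sigma(x)^2\le L^2r^{2\nu}+\lambda/m.\tag{7}$$
Choose $r=(\sigma(x)/2L)^{1/\nu}$, so that $m\sigma(x)^2/\lambda\le4/3$. By (1) and (6), $\phi_x=\sigma(x)\chi(2(\cdot-x)/r)$ has the required properties. ∎

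### S.3. Proof of Lemma 2

Translate $x$ to the origin. Let $r_j=2^j\sigma(0)^{1/\nu}$ for $j\ge0$, and let $B_j$ be the open ball of radius $r_j$. By (5),
$$|u(y)|\le(r_0^\nu+L|y|^\nu)\|u\|\qquad(u\in H).\tag{8}$$
Let $P_j$ be the orthogonal projection in $H$ whose null space consists of the functions vanishing on $B_j$. Let $Q_j$ project onto the functions vanishing outside $B_j$. The $P_j$ increase to the identity.

*Step 1: Cutoffs are bounded.* Put $\chi_j=\chi(\cdot/r_j)$. We claim that $\|\chi_ju\|\le K\|u\|$ for some $K=K(\nu,D)>1$. Only the Sobolev term in (1) needs checking. If $r_j\ge1$, the derivatives of $\chi_j$ are uniformly bounded, and the claim follows.

If $r_j<1$, take $\|u\|=1$ and put $\tilde u=r_j^{-\nu}u(r_j\cdot)$. The homogeneous Sobolev seminorm of order $s$ is invariant under this scaling. By (8), $|\tilde u|\le C$ on the ball of radius three.

Choose a smooth $\psi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Then $|1-\hat\psi(\omega)|\le C\min(1,|\omega|^s)$, so $\|\tilde u-\psi*\tilde u\|_k\le C$. Each derivative of $\psi*\tilde u$ is uniformly bounded on the support of $\chi$. Hence $\|\chi\tilde u\|_k\le C$, and (6) proves the claim.

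*Step 2: A contraction.* Let $h\in H$ and $u=P_jh$. The function $u-\chi_ju$ vanishes on $B_j$, so
$$\|u\|^2=\langle u,\chi_ju\rangle\le K\|Q_{j+1}u\|\,\|u\|.$$
Thus $\|u-Q_{j+1}u\|\le\vartheta\|u\|$, where $\vartheta=\sqrt{1-K^{-2}}<1$. Since $\|u\|^2=\langle u-Q_{j+1}u,h\rangle+\langle u,Q_{j+1}h\rangle$, we obtain
$$\|P_jh\|\le\vartheta\|h\|+\|Q_{j+1}h\|.\tag{9}$$

*Step 3: Separated functions are nearly orthogonal.* Away from the origin, the convolution kernel of $(1-\Delta)^s$ is bounded by $C|y|^{-D-2s}$ (Stein 1993, Chapter VI, Section 4). Suppose the unit vectors $u'$ and $u$ vanish outside $B_{j+1}$ and on $B_{j+i}$, respectively, where $i\ge2$. The data term in their inner product is zero. By (8),
$$|\langle u',u\rangle|\le Cr_j^{D+\nu}\int_{|y|\ge r_{j+i}}|y|^{\nu-D-2s}\,dy\le C2^{-i}.\tag{10}$$

*Step 4: Iteration.* Let $H_F$ be the closed span of the posterior kernel sections at points of $F$. Take a unit vector $h\in H_F$. Put $a_j=\|P_jh\|$ and $m=\lfloor\log_2(R/r_0)\rfloor$. The lemma is trivial if $m\le0$.

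For $j<m$, we have $Q_{j+1}h=0$. Moreover,
$$h-P_{j+l}h=\sum_{i\ge l}(P_{j+i+1}-P_{j+i})h,$$
and the $i$th summand vanishes on $B_{j+i}$. Applying (9) to $P_{j+l}h$ and using (10) gives, for $l\ge2$,
$$a_j\le\vartheta a_{j+l}+C\sum_{i\ge l}2^{-i}a_{j+i+1}.$$
Choose $l$ large and then $\alpha\in(0,1)$ small so that $\vartheta2^{\alpha l}+C\sum_{i\ge l}2^{-i+\alpha(i+1)}\le1$. The bound $a_j\le2^{\alpha(j-m)}$ is trivial for $j\ge m$, and follows for all $j$ by downward induction.

Therefore $|h(0)|\le a_0\sigma(0)\le2(r_0/R)^\alpha\sigma(0)$. The supremum of $|h(0)|$ over these $h$ is the standard deviation in the lemma. ∎

### S.4. Proof of Theorem 3

We use only that $\mu\le\kappa$ on $\mathcal X$, so dividing by $v$ reduces to $v=1$. Assume $E\ne\emptyset$, and put $\bar\sigma=\max_E\sigma$. We may apply (G2) with $b=2\beta$ to any event of probability at least $p/2$.

*Step 1: Every constraint is exceeded by a margin.* For $x\in E$, Lemma 1 and (G2) give $\mathbb P(g-\phi_x/\beta\in A)\ge c\,\mathbb P(A)$. Since $\phi_x\ge0$, this event implies both $g\in A$ and $g(x)>\kappa+\sigma(x)/\beta$. Thus $\mathbb E[g(x)-\kappa\mid A]\ge c_1\sigma(x)/\beta$ for a constant $c_1\in(0,1)$. Writing $h_A=\mathbb E[\zeta\mid A]$, we have
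$$\bar\sigma\le C\beta\,\mathbb E[\mathcal I\mid A],\qquad h_A\ge c_1\sigma/\beta\ \text{ on }E,\qquad\|h_A\|\le2\beta.\tag{11}$$

*Step 2: Designs near $E$.* Put $\rho=c_1/(4\beta^4)$ and $R=\bar\sigma^{1/\nu}(2/\rho)^{1/\alpha}$. Let $F$ consist of the points of $\mathcal X$ at distance at least $R$ from $E$. By (5), $\sigma\le C\beta^{4\nu/\alpha}\bar\sigma$ on $\mathcal X\setminus F$.

Let $\mathcal I_F=\sup_F(g-\kappa)_+$, taken as zero if $F$ is empty. Since $g-\kappa\le M\sigma$ and $\mathbb EM^2\le C\beta^2$,
$$\mathbb E\mathcal I\le\mathbb E\mathcal I_F+C\beta^{1+4\nu/\alpha}\bar\sigma.\tag{12}$$

*Step 3: Designs far from $E$.* Decompose $\zeta=\zeta'+\zeta''$, where $\zeta'=\mathbb E[\zeta\mid\zeta|_F]$. The two parts are independent, and $\zeta''$ has RKHS $H_F^\perp$.

Let $h$ be the projection of $h_A$ onto $H_F^\perp$. Lemma 2 gives $|h_A-h|\le2\beta\rho\sigma$ on $E$. Hence $h\ge c_1\sigma/(2\beta)$ on $E$, and $\|h\|\le2\beta$.

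By Lemma 2 again, (G1) applies to $\zeta'/(\rho\sigma)$ on $E$ with $K=2\sqrt{n+1}/\rho$. Thus $|\zeta'|\le C\beta\rho\sigma$ on $E$, except with probability $e^{-2\beta^2}$. For a suitable $\tau=C\beta^{-2}$, the event
$$\mathcal G=\{|\zeta'|\le\tau h\text{ on }E\}$$
therefore satisfies $\mathbb P(\mathcal G^c)\le e^{-2\beta^2}\le p/2$.

It follows that $\mathbb P(\mu+\zeta''+\tau h\in A)\ge\mathbb P(A)/2$. Since $\|2\tau h\|\le C/\beta$, applying (G2) to $\zeta''$ gives
$$\mathbb P(\mu+\zeta''-\tau h\in A)\ge c\,\mathbb P(A).$$
This last event is independent of $\zeta'$, and together with $\mathcal G$ it implies $g\in A$. As $\mathcal I_F$ is a function of $\zeta'$, we obtain $\mathbb E[\mathcal I\mid A]\ge c\,\mathbb E[\mathcal I_F1_{\mathcal G}]$.

Finally, $\mathbb E[\mathcal I_F1_{\mathcal G^c}]\le C\beta e^{-\beta^2}\le C\beta\bar\sigma$ by Cauchy–Schwarz. Combining these bounds with (11) and (12) proves the theorem. ∎

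### S.5. Proofs of Theorem 4 and Proposition 8

Fix a round, and condition on the past and on $E$. Let $\mathbb E^+$ denote expectation over the constrained draw. By (G1),
$$p^{-1}\mathbb E(M-C\beta_T)_+\le p^{-1}e^{-2\beta_T^2}\le\min\sigma,$$
so $\mathbb E^+[M\sigma(x_t)]\le C\beta_T\mathbb E^+\sigma(x_t)$.

We have $\mathcal I\le vM\sigma(x_t)$ because $\mu(x_t)\le\kappa$. Also $\kappa\le\mathbb E^+g(x_t)$, by the constraints if $E\ne\emptyset$ and by Jensen's inequality otherwise. Hence
$$\mathbb E^+\mathcal I+\kappa-\mathbb E^+\mu(x_t)\le C\beta_Tv\,\mathbb E^+\sigma(x_t).\tag{13}$$

Under Assumption 1, the conditional law of $f$ is that of $\mu+\zeta$. The conditional expected regret is therefore at most $\mathbb E\mathcal I+\kappa-\mathbb E^+\mu(x_t)$.

Under Assumption 2, $|f-\mu|\le v\sigma$ holds in all rounds with probability at least $1-1/T$ (Abbasi-Yadkori 2012; Whitehouse, Wu, and Ramdas 2023). Rounds where it fails contribute at most $2B$ in expectation. Where it holds, $\max f-\kappa\le7\,\mathbb E\mathcal I$, because $\zeta\ge\sigma$ at a maximizer of $f$ with probability above $1/7$. The conditional expected regret is then at most
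$$7\,\mathbb E\mathcal I+\kappa-\mathbb E^+\mu(x_t)+v\,\mathbb E^+\sigma(x_t).$$

In both cases, Theorem 3 and (13) bound it by $C\beta_T^{3+4\nu/\alpha}v\,\mathbb E^+\sigma(x_t)$. Let $\sigma_t$ be the standard deviation used in round $t$. The determinant identity for sequential conditioning gives $\sum_t\log(1+\sigma_t(x_t)^2/\lambda)\le2\gamma_T$. Thus $\sum_t\sigma_t(x_t)\le2\sqrt{\lambda T\gamma_T}$, which proves Theorem 4.

For the stated rates, apply (7) within a grid of cells of side $r$. This gives $\gamma_T\le C(Tr^{2\nu}/\lambda+r^{-D}\log(eT))$. Then take $r=(\lambda/T)^{1/(2\nu+D)}$.

Under rule (4), inequality (13) holds by the same argument, with $M$ replaced by its maximum over the two draws. Moreover, $\mathbb E\mathcal I\le\mathbb E^+\mathcal I$, since the acquisition function dominates an unconstrained draw. This replaces Theorem 3, and it also holds for ordinary TS. ∎

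### S.6. Proof of Theorem 5

Work on one coordinate axis. For $a,b\in(0,1/2)$, put $r=T^{-a}$, $\epsilon=T^{-1/2-b}$, and $\mathcal X=\{-\epsilon,r\}$. The collaborator shares $-\epsilon$. Define the standard normal variables
$$U=\frac{f(r)-f(-\epsilon)}{d(r+\epsilon)},\qquad V=\frac{f(0)-f(-\epsilon)}{d(\epsilon)}.$$
Their numerators have covariance $\int_0^{r+\epsilon}\!\int_0^\epsilon-k''(x-y)\,dy\,dx$.

- If $\nu>1$, then $k''$ is continuous and $\mathbb E(U-V)^2\to0$. Take $b=1/4$, and choose $a,\tau>0$ with $a+6\tau^2<\delta$.
- If $\nu=1$, then $k(x)=|x|K_1(|x|)$, with $K_1$ the modified Bessel function, and $-k''(x)=\log(1/|x|)+O(1)$. Hence $\operatorname{Corr}(U,V)\to\sqrt{a/(1/2+b)}$. Take $b=1/120$, $a=1/2-b$, and $\tau^2=5b$. The limiting correlation is at least $1-2b$.

In both cases, $\lim\mathbb E(U-V)^2<\tau^2$, and $d(x)=|x|^{1+o(1)}$ near zero. Initialize with $T^3$ observations at $0$ and $m=\lceil d(r+\epsilon)^{-2}\rceil=T^{2a+o(1)}$ observations at $r$. Put $z^2=2\tau^2\log(2T/m)$.

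*Step 1: A misleading dataset.* Generate all responses in advance. Let $\hat U_{ij}$ be the posterior mean of $U$ after $i\le T$ further responses at $-\epsilon$ and $j\le m$ further responses at $r$.

When $i=0$, the sample means $\bar y_0$ and $\bar y_r$ are sufficient. The first is asymptotically uncorrelated with $U$. The statistic $(\bar y_r-\bar y_0)/d(r+\epsilon)$ equals $U$ plus independent noise of variance $m/(m+j)$, up to $o(1)$ in $L^2$. Therefore
$$\operatorname{Var}\hat U_{00}\to1/2,\qquad\operatorname{Var}(U-\hat U_{0m})\to1/3.$$

Gaussian martingale increments are independent, so the following three events are independent:
$$\hat U_{00}\in[-z-3,-z-2],\qquad\max_j|\hat U_{0j}-\hat U_{00}|\le1,\qquad U-\hat U_{0m}\ge z+5.$$
The second has probability at least $1/2$ by Kolmogorov's inequality. Their intersection thus has probability $e^{-(5/2+o(1))z^2}$.

Each $\hat U_{ij}-\hat U_{0j}$ is centered Gaussian with variance at most $T(d(\epsilon)+T^{-3/2})^2=T^{-2b+o(1)}$. All of them lie in $[-1,1]$, except with probability at most $e^{-T^b}$. For large $T$, with probability at least $e^{-3z^2}$, we therefore have
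$$U\ge1\quad\text{and}\quad\hat U_{ij}\le-z\ \text{ for all }i,j.\tag{14}$$

*Step 2: The constraint prevents correction.* Suppose (14) holds and $r$ has been selected fewer than $m$ times. Then $\kappa=\mu(-\epsilon)$. The constraint is $\zeta(-\epsilon)>0$, which has probability $1/2$ and is retained. Put
$$X=\frac{\zeta(-\epsilon)}{d(\epsilon)},\qquad Y=\frac{\zeta(r)-\zeta(-\epsilon)}{d(r+\epsilon)}.$$
The variance of $X+Y$ is the posterior variance of $U-V+f(0)/d(\epsilon)$. It is at most $\tau^2$ for large $T$, since $\sigma(0)\le T^{-3/2}=o(d(\epsilon))$. The agent selects $r$ with probability at most
$$\mathbb P(Y\ge z\mid X>0)\le2\,\mathbb P(X+Y>z)\le e^{-z^2/(2\tau^2)}=\frac m{2T}.$$

Given (14), the number of selections of $r$, stopped at $m$, has mean at most $m/2$. It stays below $m$ with probability at least $1/2$. Hence
$$\mathbb ER_T\ge\tfrac12e^{-3z^2}(T-m)\,d(r+\epsilon)=T^{1-a-6\tau^2(1-2a)+o(1)}.$$
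The limiting exponent exceeds $1-\delta$ when $\nu>1$, and equals $1/2+1/240$ when $\nu=1$. ∎

### S.7. Proof of Theorem 6

Rescale to the unit cube by writing
$$G(x)=\sqrt{n_0}\,f(\ell x)=G(0)+\theta^\top x+W(x),\qquad\theta=a\nabla f(0).$$
The coordinates of $\theta$ are independent with variance of order $a^2$. They are independent of $G(0)$, whose variance is $n_0\ge a^2$.

Put $|W|_*=\sup_{x\ne0}|W(x)|/|x|_1$ and $\eta^2=\mathbb E|W|_*^2$. The paths of $f$ are continuously differentiable, so $\eta\to0$ as $n_0\to\infty$ with $a$ fixed. We will choose a small $\epsilon>0$, then a large $a$, then a large $n_0$, and finally let $T\to\infty$.

Consider reference data consisting of the initialization and $n$ further observations at the origin. These are the agent's data as long as it selects only the origin. Hats denote posterior means under these data. Put $w=n_0/(n_0+n)$. The rescaled borrowed design is $x^+=\sqrt w\,e_2/10$, and we set $V=G(x^+)/\sqrt w$.

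*Step 1: A persistent negative correlation.* Let $\xi=(G(0)/\sqrt w,\theta)$. The responses are $y=X\xi+\mathbf r+\varepsilon$, where the row of $X$ for location $x$ is $(\sqrt w,x^\top)/\sqrt{n_0}$, $\varepsilon$ is the noise, and $|\mathbf r|\le D|W|_*$. As $n_0\to\infty$, uniformly in $w$,
$$X^\top X\to J_w=\begin{pmatrix}1&\frac{\sqrt w}2\mathbf 1^\top\\[2pt]\frac{\sqrt w}2\mathbf 1&\frac1{12}I+\frac14\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
These matrices are uniformly positive definite for $w\in[0,1]$.

Put $\Xi=(X^\top X)^{-1}X^\top\varepsilon$. The least squares estimator is a function of $y$ and equals $\xi+\Xi$ up to $C\eta$ in $L^2$. Hence $\xi-\hat\xi=-(\Xi-\hat\Xi)$ up to $C\eta$ in $L^2$. For every vector $u$,
$$\operatorname{sd}(u^\top y)\ge\max\{|u|,\ ca|X^\top u|-D\eta|u|\}.$$
For $\eta\le1$, this gives $|\operatorname{Cov}(\Xi,u^\top y)|\le C|X^\top u|\le(C/a)\operatorname{sd}(u^\top y)$. Thus $\|\hat\Xi\|_{L^2}\le C/a$. The posterior covariance of $\xi$ can therefore be made arbitrarily close to $J_w^{-1}$, uniformly in $n$.

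Under covariance $J_w^{-1}$, with $q=3(1-w)$,
$$\operatorname{Cov}\theta=12\Big(I-\frac q{1+qD}\mathbf 1\mathbf 1^\top\Big),$$
and $\xi_0+\frac{\sqrt w}2\mathbf 1^\top\theta$ has unit variance and is independent of $\theta$. So $\xi_0+\theta_2/10$ has variance in $[1,1+3D]$, and its covariance with $\theta_1$ is
$$-\frac{12(q/10+\sqrt w/2)}{1+qD}\le-\frac{3.6}{1+3D}.$$

Now $V=\xi_0+\theta_2/10$ up to $\eta$ in $L^2$. Let $b_i$ be the posterior regression coefficient of $\theta_i$ on $V$. For large $a$ and $n_0$, and for all $n$, the posterior satisfies
$$0.81\le\operatorname{Var}V\le2+3D,\quad 2\le\operatorname{sd}\theta_i\le3.6,\quad|b_i|\le4,\quad b_1\le-c_0,\tag{15}$$
where $c_0\in(0,1)$ depends only on $D$.

*Step 2: The agent stays at the origin.* Take $\epsilon\le c_0/100$ and $\eta\le\epsilon/6$, and let $z$ be large. Each of $|W|_*$, $|\hat W|_*$, and $|W-\hat W|_*$ has $L^2$ norm at most $2\eta$. By Borell–TIS, each exceeds $\epsilon z$ with probability at most $e^{-2z^2}$. Suppose the data satisfy
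$$\hat\theta_1\le-\epsilon z,\qquad|\hat\theta_i+z|\le\epsilon z\ \ (i\ge2),\qquad|\hat W|_*\le\epsilon z.\tag{16}$$
Then the origin maximizes the posterior mean.

For the rest of this step, unhatted symbols refer to the posterior draw. The constraint says that $V-\hat V$ exceeds
$$\big(\hat G(0)-\hat G(x^+)\big)/\sqrt w\in[0.09z,\,0.11z].$$
By (15), it has probability at least $e^{-z^2}$.

Write $\theta_i-\hat\theta_i=b_i(V-\hat V)+N_i$, with $N_i$ independent of $V$. Conditionally on the constraint, Gaussian tail bounds give
$$V-\hat V\le0.12z,\qquad\max_iN_i\le0.04c_0z,\qquad|W-\hat W|_*\le\epsilon z,$$
except with probability $Ce^{-c_2z^2}$. Here $c_2\in(0,1)$ depends only on $D$.

On this event, $\theta_1\le-0.05c_0z$, and $\theta_i\le(-0.99+0.48+0.04)z\le-0.05c_0z$ for $i\ge2$. Also $|W|_*\le0.02c_0z$. Hence $G(x)<G(0)$ for every $x\ne0$.

Set $C_D=2/c_2$ and $z^2=C_D\log T$. Under (16), the constraint is retained, and the agent selects the origin with probability at least $1-C/T^2$.

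*Step 3: The origin is suboptimal often enough.* The posterior means $\hat\theta^{(n)}$ form a Gaussian martingale. The following events are therefore independent:

1. $\hat\theta^{(0)}$ lies within distance one of $(-2\epsilon z,-z,\dots,-z)$.
2. $\max_{n\le T}|\hat\theta^{(n)}-\hat\theta^{(0)}|\le\epsilon z/2$.
3. $\theta_1-\hat\theta_1^{(T)}\ge5\epsilon z$.

By (15), the covariance of $\hat\theta^{(0)}$ has eigenvalues of order $a^2$. For large $T$, the first event thus has probability at least $e^{-Cz^2/a^2}$. The second has probability at least $1/2$ by Doob's inequality, and the third at least $e^{-C\epsilon^2z^2}$ by (15).

Remove the event that $|W|_*$, or some $|\hat W^{(n)}|_*$ with $n\le T$, exceeds $\epsilon z$. This costs at most $(T+2)T^{-4}$. Choose $\epsilon$ and $a$ so that $CC_D(\epsilon^2+a^{-2})<\delta/2$. The remaining event has probability at least $T^{-\delta/2}$ for large $T$.

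On it, (16) holds for all $n\le T$, and $G(e_1)-G(0)\ge\theta_1-|W|_*\ge\epsilon z$. By Step 2, the agent selects the origin in every round with conditional probability at least $1/2$. Therefore, for large $T$,
$$\mathbb ER_T\ge\tfrac12\,T^{1-\delta/2}\,\epsilon z/\sqrt{n_0}\ge T^{1-\delta}.\qquad∎$$

## References

Abbasi-Yadkori, Y. (2012), "Online Learning for Linearly Parametrized Control Problems," PhD thesis, University of Alberta.

Adler, R. J., and Taylor, J. E. (2007), *Random Fields and Geometry*, New York: Springer.

Agrawal, S., and Jia, R. (2017), "Optimistic Posterior Sampling for Reinforcement Learning: Worst-Case Regret Bounds," in *Advances in Neural Information Processing Systems* (Vol. 30).

Chang, C.-Y., Azvar, M., Okwudire, C., and Al Kontar, R. (2025), "LLINBO: Trustworthy LLM-in-the-Loop Bayesian Optimization," arXiv:2505.14756.

Chen, Q., Jiang, L., Qin, H., and Al Kontar, R. (2025), "Multi-Agent Collaborative Bayesian Optimization via Constrained Gaussian Processes," *Technometrics*, 67, 32–45.

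Chowdhury, S. R., and Gopalan, A. (2017), "On Kernelized Multi-Armed Bandits," in *International Conference on Machine Learning*, pp. 844–853.

Muirhead, S. (2023), "A Sprinkled Decoupling Inequality for Gaussian Processes and Applications," *Electronic Journal of Probability*, 28.

Phan, M., Abbasi-Yadkori, Y., and Domke, J. (2019), "Thompson Sampling and Approximate Inference," in *Advances in Neural Information Processing Systems* (Vol. 32).

Pitt, L. D. (1982), "Positively Correlated Normal Variables Are Associated," *The Annals of Probability*, 10, 496–499.

Russo, D., and Van Roy, B. (2014), "Learning to Optimize via Posterior Sampling," *Mathematics of Operations Research*, 39, 1221–1243.

Schäfer, F., Sullivan, T. J., and Owhadi, H. (2021), "Compression, Inversion, and Approximate PCA of Dense Kernel Matrices at Near-Linear Computational Complexity," *Multiscale Modeling & Simulation*, 19, 688–730.

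Stein, E. M. (1993), *Harmonic Analysis*, Princeton, NJ: Princeton University Press.

Stein, M. L. (2011), "When Does the Screening Effect Hold?" *The Annals of Statistics*, 39, 2795–2819.

Takeno, S., and Iwazaki, S. (2026), "On Regret Bounds of Thompson Sampling for Bayesian Optimization," arXiv:2603.09276.

Whitehouse, J., Wu, Z. S., and Ramdas, A. (2023), "On the Sublinear Regret of GP-UCB," in *Advances in Neural Information Processing Systems* (Vol. 36).
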